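# A Short Proof That Gibbs Sampling Mixes Rapidly Under Bounded Hierarchy Width

Claude

*Autonomous unpublished manuscript*

## Abstract

De Sa, Zhang, Olukotun, and Ré proved that Gibbs sampling mixes in polynomial time on factor graphs whose hierarchy width and factor weights are bounded. Their proof follows the spectrum of the sampler as the graph is taken apart. We give a self-contained proof, about a page long, whose induction involves no Markov chain. It establishes an inequality about arbitrary *leave-one-out predictors*. For this inequality, deleting a factor is a termwise comparison of two sums, and separating components is a quadratic identity. The proof also improves the factor $\exp(3hM)$ in the original bound to $\exp(hM)$, whose exponent is optimal. With a different loss function, it gives $O(n\log n)$ mixing.

## 1 Introduction

We revisit a guarantee for Gibbs sampling on discrete factor graphs. The sampler repeatedly picks a variable uniformly at random and redraws it conditionally on the others. De Sa et al. [6, Theorem 2] bounded the number of steps it needs using a graph parameter they introduced, the *hierarchy width*. For a graph of width $h$, with $n$ variables of at most $s$ states each and $e$ factors of weight at most $M$, they showed that

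$$t_{\mathrm{mix}}\le(\log 4+n\log s+eM)\,n\exp(3hM). \tag{1}$$

Hierarchy width is defined through two operations, deleting a factor and passing to components. The proof in [6] determines how each operation affects the absolute spectral gap of the sampler. Since the transition matrix changes at every stage, this takes seven lemmas.

We keep the recursion, which comes with the definition, and change the statement that it carries. Suppose that for each variable we can predict a function $f$ without looking at that variable. We show that some constant then predicts $f$, with squared error at most $\exp(hM)$ times the sum of the given squared errors. The predictors are arbitrary, so they can stay fixed while the graph changes. The sampler enters only after the induction is over.

The paper contains three results:

- We prove (1) with $\exp(hM)$ in place of $\exp(3hM)$. The proof uses one lemma, no eigenvalues, and no quoted theorem about Markov chains.
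- We show on a two-variable model that the new exponent cannot be reduced.
- We adapt the lemma to entropy, which improves the bound from $O(n^2)$ to $O(n\log n)$ when $s$, $h$, and $M$ are bounded.

### 1.1 Related Work

The closest work is [6], which contains the only earlier proof of (1) that we know. Our division into three cases comes from there. Eppstein and Frishberg [9] discuss that argument in their study of bounded-treewidth graphs. Chen [4] treats pairwise models on such graphs by factorizing variance and entropy recursively along separators. Canonical paths give bounds in terms of cutwidth [2], but with an additional factor of $n$.

The ideas behind our lemma are classical. For independent variables it is the Efron–Stein inequality [8], in the form with arbitrary predictors given in [3, Theorem 3.1]. Comparing two measures while holding a minimizer fixed is the perturbation argument of Holley and Stroock [10]. Caputo, Menz, and Tetali [5, Lemma 2.2] and Anari et al. [1, Lemma 52] apply that argument to approximate tensorization of entropy, at a cost that amounts to $\exp(3M)$ per factor. Our contribution is to use the predictor form as the induction hypothesis. Separate perturbation and tensorization theorems then become unnecessary, and no conditional distributions have to be compared.

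The passage from the lemma to a mixing time is standard, and we write it out for completeness. It treats single-variable updates as projections, as in [7, 13], and ends with the usual $L^2$ estimate [12, Chapter 12]. Its entropy counterpart appears in [11, Fact 3.5].

## 2 Main Result

This section fixes notation and looks at a small example that shows what bound to expect. It then states the theorem and the lemma behind it.

A factor graph $G=\langle V,\Phi\rangle$ has $n\ge1$ variables, each with finitely many states. A *world* $x\in\Omega$ assigns a state $x_v$ to each $v\in V$. Each factor $\phi\in\Phi$ is a real function on $\Omega$ that is attached to a nonempty set of variables and depends only on them. We write

$$w(x)=\exp\Big(\sum_{\phi\in\Phi}\phi(x)\Big),\qquad \pi(x)=\frac{w(x)}{\sum_y w(y)},$$

and $\mathbf E$ for expectation under $\pi$. Let $P_vf$ be the conditional expectation of $f$ given all variables other than $v$. The transition matrix of the Gibbs sampler is $P=\frac1n\sum_v P_v$.

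**Definition 1 (Mixing Time).** $t_{\mathrm{mix}}$ is the least integer $t\ge0$ such that $|P^t(x,S)-\pi(S)|\le\frac14$ for all $x\in\Omega$ and $S\subseteq\Omega$.

### 2.1 Two-Variable Example

Take two binary variables joined by $h\ge1$ factors. Each factor equals $M\ge0$ when the variables agree and $0$ otherwise. To move between the two agreeing worlds, the sampler must violate all $h$ factors at once.

**Statement 1.** *The two-variable model has $t_{\mathrm{mix}}\ge\frac14\exp(hM)$.*

The calculation is in Appendix B.

### 2.2 Hierarchy Width

The next two definitions are due to [6].

**Definition 2 (Hierarchy Width).** A graph without factors has $\mathsf{hw}(G)=0$. The width of a disconnected graph is the largest width of a component. A connected graph with at least one factor has

$$\mathsf{hw}(G)=1+\min_{\phi^*\in\Phi}\mathsf{hw}(\langle V,\Phi-\{\phi^*\}\rangle).$$

**Definition 3 (Maximum Factor Weight).** The weight of a factor $\phi$ is $\max_x\phi(x)-\min_x\phi(x)$. The maximum factor weight of $G$ is the largest of these numbers, or $0$ if there are no factors.

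**Theorem 1 (Polynomial Mixing Time).** *Consider Gibbs sampling on a factor graph of hierarchy width $h$ and maximum factor weight $M$, with $e$ factors and $n$ variables of at most $s$ states each. Then*

$$t_{\mathrm{mix}}\le(\log 4+n\log s+eM)\,n\exp(hM).$$

*Hence (1) holds, and $t_{\mathrm{mix}}=n^{O(1)}$ whenever $s=O(1)$, $e=n^{O(1)}$, and $hM=O(\log n)$.*

The two-variable model has width $h$ and weight $M$. So by Statement 1, the theorem would be false with $\exp(\alpha hM)$ for any $\alpha<1$.

Hierarchy width enters the proof only through the following lemma.

**Lemma 1 (Leave-One-Out Prediction).** *Let $G$ have hierarchy width at most $h$ and maximum factor weight at most $M$. Let $f$ and $g_v$, for $v\in V$, be real functions on $\Omega$ such that $g_v$ does not depend on $x_v$. Then there is a constant $c$ with*

$$\mathbf E(f-c)^2\le\exp(hM)\sum_{v\in V}\mathbf E(f-g_v)^2 .$$

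In outline, when a factor is deleted we reuse the constant $c$ that works for the smaller graph. When the graph is in two pieces, each piece supplies a predictor that ignores that whole piece, and we take $c$ to be the mean of one of them. Finally, the choice $g_v=P_vf$ shows that $P$ shrinks mean-zero functions by a factor $1-\exp(-hM)/n$, which gives the theorem.

Appendix A contains the entire proof. It compares with the original as follows.

| Step | Proof in [6] | This proof |
|---|---|---|
| Deleting a factor | Compares stationary distributions, transition probabilities, Dirichlet forms, and variances | One chain of inequalities, (3) |
| Separating components | Builds an eigenbasis of the product chain | One identity, (4) |
| Negative eigenvalues | Repeats the comparison for $I+P$ | Not needed |
| Mixing time | Quotes the relaxation-time theorem | Direct, by Cauchy–Schwarz |

## 3 Quasilinear Mixing

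The proof of Lemma 1 uses only two properties of the squared loss: it is nonnegative, and it satisfies (4). The loss associated with relative entropy is also nonnegative and satisfies an identity of the same shape. This gives a second bound, on which Theorem 1 does not depend.

**Theorem 2 (Quasilinear Mixing Time).** *In the setting of Theorem 1, with $s\ge2$,*

$$t_{\mathrm{mix}}\le\big\lceil n\exp(hM)\,\log\big(8(n\log s+eM)\big)\big\rceil .$$

*Moreover $e\le nh$, so $t_{\mathrm{mix}}=O(n\log n)$ when $s$, $h$, and $M$ are bounded.*

For example, the voting model with logical semantics in [6] has hierarchy width $3$. Theorem 2 recovers its $O(n\log n)$ upper bound for bounded weights, which was obtained there by a separate coupling argument.

## 4 Conclusion

Rapid mixing under bounded hierarchy width follows from one elementary inequality about predictors. Because that inequality does not mention the sampler, it passes directly through the recursion that defines the width. The shorter proof also yields the optimal exponent and extends to quasilinear mixing.

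## A Proof of Theorem 1

We derive the theorem from Lemma 1 in Section A.1 and prove the lemma in Section A.2.

### A.1 Main Proof

Put $N=n\exp(hM)$ and $L=n\log s+eM$. Write $\langle f,g\rangle=\mathbf E[fg]$ and $\|f\|^2=\mathbf E f^2$. Each $P_v$ is a conditional expectation, so it is an orthogonal projection and preserves means.

Suppose $\mathbf Ef=0$, so that $\|f\|\le\|f-c\|$ for every constant $c$. Lemma 1 with $g_v=P_vf$ gives $\|f\|^2\le\exp(hM)\sum_v\big(\|f\|^2-\|P_vf\|^2\big)$, that is,

$$\frac1n\sum_v\|P_vf\|^2\le\Big(1-\frac1N\Big)\|f\|^2. \tag{2}$$

The function $u=Pf$ also has mean zero. By Cauchy–Schwarz, and (2) applied to both $u$ and $f$,

$$\|u\|^2=\langle u,Pf\rangle=\frac1n\sum_v\langle P_vu,P_vf\rangle\le\Big(1-\frac1N\Big)\|u\|\,\|f\|.$$

Thus $\|Pf\|\le(1-1/N)\|f\|$, and iterating gives $\|P^tf\|\le\exp(-t/N)\|f\|$.

There are at most $s^n$ worlds, and any two values of $w$ have ratio at most $\exp(eM)$. Hence $\pi(x)\ge\exp(-L)$ for every $x$. Now take $f=\mathbf 1_S-\pi(S)$, which has mean zero and norm at most $\frac12$. Then

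$$|P^t(x,S)-\pi(S)|=|P^tf(x)|\le\frac{\|P^tf\|}{\sqrt{\pi(x)}}\le\frac12\exp\Big(\frac L2-\frac tN\Big).$$

This is at most $\frac14$ once $t\ge T/2$, where $T=(\log4+L)N$. Since $T>1$, we conclude that $t_{\mathrm{mix}}\le\lceil T/2\rceil\le T$. ∎

### A.2 Proof of Lemma 1

We use induction on $|V|+|\Phi|$.

**Case 1: one variable and no factors.** The only predictor $g_v$ is constant. Take $c=g_v$.

**Case 2: connected, with at least one factor.** Deleting some factor $\phi^*$ leaves a graph $\bar G$ of width at most $h-1$. Adding a constant to $\phi^*$ does not change $\pi$, so we may assume $0\le\phi^*\le M$. The unnormalized weights $\bar w$ of $\bar G$ then satisfy $\bar w\le w\le\exp(M)\bar w$.

Let $c$ be the constant that the induction hypothesis gives for $\bar G$, with the same $f$ and $g_v$. Then

$$\begin{aligned}\sum_x w\,(f-c)^2&\le\exp(M)\sum_x\bar w\,(f-c)^2\\&\le\exp(hM)\sum_{v}\sum_x\bar w\,(f-g_v)^2\le\exp(hM)\sum_{v}\sum_x w\,(f-g_v)^2.\end{aligned} \tag{3}$$

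Dividing by $\sum_x w(x)$ gives the claim.

**Case 3: disconnected.** Split $V$ into two nonempty sets $A$ and $B$ with no factor attached to both. Under $\pi$, the parts $x_A$ and $x_B$ are independent, and each is distributed according to a smaller factor graph of width at most $h$.

For each fixed $x_B$, apply the induction hypothesis to the graph on $A$, with the functions $f(\cdot,x_B)$ and $g_v(\cdot,x_B)$ for $v\in A$. Call the resulting constant $a(x_B)$. Define $b(x_A)$ in the same way with $A$ and $B$ exchanged. Averaging each inequality over the fixed variables and adding the two gives

$$\mathbf E(f-a)^2+\mathbf E(f-b)^2\le\exp(hM)\sum_{v\in V}\mathbf E(f-g_v)^2 .$$

Set $c=\mathbf Ea$, and take expectations in the identity

$$(f-c)^2=(f-a)^2+(f-b)^2-(f-a-b+c)^2+2(a-c)(b-c). \tag{4}$$

The last term has mean zero, because $a$ and $b$ are independent and $\mathbf E(a-c)=0$. Therefore $\mathbf E(f-c)^2\le\mathbf E(f-a)^2+\mathbf E(f-b)^2$, which completes the induction. ∎

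## B Proofs of Other Results

**Proof of Statement 1.** From the world $(0,0)$, a step of the sampler moves elsewhere with probability $p=1/(1+\exp(hM))$. A sampler started there is therefore at $(0,0)$ at time $t$ with probability at least $1-tp$. By symmetry $\pi(0,0)\le\frac12$. Mixing thus requires $1-tp\le\frac34$, which forces $t\ge\frac14\exp(hM)$. ∎

**Proof of Theorem 2.** For $p,q>0$, let $\ell(p,q)=p\log(p/q)-p+q\ge0$. We claim that if the functions $f$ and $g_v$ in Lemma 1 are positive, then some constant $c>0$ satisfies

$$\mathbf E\,\ell(f,c)\le\exp(hM)\sum_v\mathbf E\,\ell(f,g_v). \tag{5}$$

To see this, repeat Section A.2 with $\ell$ in place of the squared loss. The only other change is that (4) becomes

$$\ell(f,c)=\ell(f,a)+\ell(f,b)-\ell\Big(f,\frac{ab}{c}\Big)+\frac{(a-c)(b-c)}{c}.$$

Here $a$ and $b$ are positive by induction, and the last term again has mean zero for $c=\mathbf Ea$.

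Let $N$ and $L$ be as in Section A.1. For $f>0$ with $\mathbf Ef=1$, write $H(f)=\mathbf E[f\log f]$. Then

$$\mathbf E\,\ell(f,c)=H(f)+c-1-\log c\ge H(f),\qquad \mathbf E\,\ell(f,P_vf)=H(f)-H(P_vf).$$

The second formula holds because $\log P_vf$ does not depend on $x_v$. By convexity of $H$, and (5) with $g_v=P_vf$,

$$H(Pf)\le\frac1n\sum_vH(P_vf)\le\Big(1-\frac1N\Big)H(f).$$

Start the sampler from a distribution $\mu_0$ of full support, and put $f=\mu_0/\pi$. Since $f\le\exp(L)$, we have $H(f)\le L$. Since $P$ is self-adjoint, the distribution $\mu_t$ at time $t$ satisfies $\mu_t/\pi=P^tf$. Pinsker's inequality states that $|\mu(S)-\pi(S)|^2\le\frac12H(\mu/\pi)$ for every distribution $\mu$ and event $S$. Hence

$$|\mu_t(S)-\pi(S)|^2\le\frac L2\exp(-t/N).$$

By continuity in $\mu_0$, this also holds when the sampler starts from a single world. The right side is at most $\frac1{16}$ for $t\ge N\log(8L)$, which is the stated bound.

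Finally, $e\le nh$ follows by induction on Definition 2. It is trivial without factors, and it adds over components. For a connected graph with a factor, $e\le n(h-1)+1\le nh$. ∎
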